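# The Range of Knowledge Transfer through a Learned Sheaf: A Discrete Liouville Equation and Exponential Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheaf-based federated multi-task learning (FMTL) couples neighboring clients through restriction maps that are trained together with the models. However, its guarantees concern stationarity and do not say what one client receives from another. We ask how far knowledge travels through such a learned sheaf. For clients without data, we give an exact answer in the small-step limit. Starting from the constant sheaf, the largest squared norm that such a client can acquire, over all data held elsewhere, is determined by a discrete Liouville equation with infinite boundary values. At the end of a chain of $N$ clients, the optimal norm bound is $\sqrt{\alpha/\eta}\,\tan(\pi/2N)$, where $\alpha$ and $\eta$ are the learning rates of the models and the maps. On planar grids, the rescaled bound converges to the Poincaré metric. When all clients hold data, we prove under a Polyak–Łojasiewicz condition that new information decays exponentially with distance, for every initial sheaf and for the discrete algorithm itself. The decay length has order $\sqrt{\alpha/\eta}$, and this order is optimal. In the examples showing sharpness, frozen maps transfer the information without loss.

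## 1 Introduction

Federated multi-task learning trains one model per client and uses the relations between tasks to make up for scarce local data (Smith et al., 2017). In the decentralized setting, these relations are usually imposed by a graph Laplacian penalty (Dinh et al., 2022). A client then benefits from the whole network, because whatever its own data leave undetermined is filled in by its neighbors, and by theirs in turn.

Ben Issaid et al. (2025) replace the graph Laplacian by the Laplacian of a cellular sheaf. Their algorithm, Sheaf-FMTL, compares models of different sizes through linear restriction maps and learns these maps by gradient descent. However, the stationary points of its objective carry exactly the same models as the stationary points of local training (Lemma 1). Any lasting collaboration must therefore come from *which* stationary point is selected when local data do not determine a model. A convergence rate cannot reveal this, which leads to the following question:

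**"When the restriction maps are learned, how much of one client's knowledge reaches a client several hops away?"**

A disagreement along an edge can be removed by moving the models or by changing the maps. Whatever the maps absorb is not passed on. We quantify this loss in terms of the ratio $\beta=\eta/\alpha$ of the two learning rates.

**Contributions.**

- We determine the exact transfer capacity of every client without data, on every graph. It solves a nonlinear equation that involves only the graph and the location of the data (Theorem 1).
- We derive universal decay laws. With bounded degrees, the norm received at distance $R$ from the data is $O(1/(R\sqrt\beta))$ for most clients and $O(1/\sqrt{R\beta})$ for all of them, however strong the signal is (Theorem 2). Chains and trees attain these two orders, and planar grids give the Poincaré metric.
- For clients with data, we prove that influence decays exponentially (Theorem 3). The result allows arbitrary initial maps, different model sizes, nonconvex losses and large changes of the data. A first-order formula (Proposition 2) shows that the decay length is optimal up to an absolute constant.

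## 2 Related Work

**Sheaf-Based Federated Learning.** Ben Issaid et al. (2025) introduce the objective and the algorithm studied here and analyze the average squared gradient norm. D'Acunto et al. (2026) learn isometric maps between representations of shared pilot samples and establish convergence guarantees. Our question concerns the selected limit and its dependence on distance.

**Sheaf Dynamics.** The closest work is on opinion dynamics. Hansen & Ghrist (2021) show that stubborn agents on a fixed sheaf produce a harmonic extension. They also introduce the joint flow of opinions and maps, which is our flow without losses, and find its vertex conservation law. Bosca & Ghrist (2026) allow partial stubbornness and partial learning. They use conservation laws to exclude degenerate limits and prove stagnation bounds in terms of the rate ratio. We take the conservation law from this line of work. To our knowledge, neither an equation for the limit of the joint flow nor a law of decay with distance was known. Related conservation laws are standard in the study of implicit bias (Du et al., 2018).

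**Decay of Sensitivity.** Shin et al. (2022) prove exponential decay of sensitivity for graph-structured programs, under a strong second-order condition and for small perturbations. That condition fails here, since the minimizers form a continuum and the decay is a property of the algorithm's choice among them. Our proof combines exponential weights (Combes & Thomas, 1973) and a path-length argument (Oymak & Soltanolkotabi, 2019) with a local error bound specific to learned maps.

**Liouville Equations.** Interior bounds that do not depend on boundary data go back to Ahlfors (1938), Keller (1957) and Osserman (1957). Liouville-type equations for the linear graph Laplacian are studied by Ge et al. (2018), among others. Our equation has a bounded nonlinear flux. We analyze it by the classical methods of comparison and Caccioppoli-type test functions (see Hua & Jost, 2014).

## 3 Knowledge Transfer in Sheaf-FMTL

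### 3.1 Problem Setting

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph on $N\ge2$ clients. Client $i$ has neighbors $\mathcal N_i$ and degree $\delta_i\le\Delta$. We write $\operatorname{dist}$ for the graph distance and $\partial U$ for the set of edges leaving $U\subseteq\mathcal V$. Unmarked matrix norms are operator norms.

Client $i$ has a model $\theta_i\in\mathbb R^{d_i}$ and a loss $f_i$ that is bounded below and has a locally Lipschitz gradient. A sheaf assigns to each edge $e=(i,j)$ two restriction maps $P_{ij}\in\mathbb R^{d_{ij}\times d_i}$ and $P_{ji}\in\mathbb R^{d_{ij}\times d_j}$. In the *constant sheaf*, all maps are the identity. Put

$$z_e=(\theta_i,\theta_j),\qquad B_e=[P_{ij},-P_{ji}],\qquad r_e=r_{ij}=-r_{ji}=B_ez_e .$$

With each edge counted once, the objective is

$$\Psi(\theta,P)=\sum_i f_i(\theta_i)+\frac\lambda2\sum_e\|r_e\|^2,\qquad\lambda>0. \tag{1}$$

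Let $g_i=\nabla f_i(\theta_i)+\lambda\sum_{j\in\mathcal N_i}P_{ij}^Tr_{ij}$. One round of Sheaf-FMTL is

$$\theta_i^{k+1}=\theta_i^k-\alpha g_i^k,\qquad B_e^{k+1}=B_e^k\big(I-\eta\lambda z_e^{k+1}(z_e^{k+1})^T\big). \tag{2}$$

As $\alpha\to0$ with $\beta=\eta/\alpha>0$ fixed, this becomes the flow

$$\dot\theta_i=-g_i,\qquad \dot P_{ij}=-\beta\lambda\, r_{ij}\theta_i^T. \tag{3}$$

This is the gradient flow of $\Psi$ in the variables $(\theta,P/\sqrt\beta)$, so it exists for all $t\ge0$.

**Lemma 1.** *A point is stationary for $\Psi$ if and only if $r_e=0$ for every edge and $\nabla f_i(\theta_i)=0$ for every client.*

*Proof.* We have $\nabla_{B_e}\Psi=\lambda r_ez_e^T$, whose inner product with $B_e$ is $\lambda\|r_e\|^2$. Hence this gradient vanishes exactly when $r_e=0$. When all residuals vanish, $g_i=\nabla f_i(\theta_i)$. ∎

### 3.2 The Transfer Capacity of Clients without Data

Fix a nonempty proper subset $S\subset\mathcal V$ with $f_i\equiv0$ for $i\in S$. We call its members *relays*. If a relay starts at zero, its entire model is received from the network.

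**Lemma 2.** *Along (3), $\frac{d}{dt}B_eB_e^T=-2\beta\lambda r_er_e^T$, and the matrix $\sum_{j\in\mathcal N_i}P_{ij}^TP_{ij}-\beta\theta_i\theta_i^T$ is constant for each relay $i$. Consequently, for every initial state, every $U\subseteq S$ and every $t$,*

$$\beta\sum_{i\in U}\big(\|\theta_i(t)\|^2-\|\theta_i^0\|^2\big)\le\sum_{i\in U}\ \sum_{j\in\mathcal N_i\setminus U}\|P_{ji}^0\|_F^2. \tag{4}$$

*Proof.* See Appendix A. The conserved matrix is that of Hansen & Ghrist (2021). ∎

Thus the total that a group of relays can receive is limited by its boundary, regardless of its size. To find how this total is distributed, define

$$T(x,y)=\frac{y-x}{y+x}\quad(x>0,\ y\ge0),\qquad T(x,\infty)=1 .$$

For $\sigma\in(0,\infty]$, consider the system

$$x_i=\sum_{j\in\mathcal N_i}T(x_i,x_j)\quad(i\in S),\qquad x_j=\sigma\quad(j\notin S). \tag{5}$$

With $x_i=e^{2\phi_i}$, it reads $\sum_j\tanh(\phi_j-\phi_i)=e^{2\phi_i}$. This is a discrete form of Liouville's equation $(\partial_1^2+\partial_2^2)\phi=e^{2\phi}$.

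**Lemma 3.** *System (5) has a unique solution $\rho^\sigma$ that is positive and finite on $S$. Moreover, $\rho^\sigma$ increases to $\rho:=\rho^\infty$ as $\sigma\to\infty$.*

*Proof.* See Appendix A. ∎

We call $\rho_i$ the *transfer capacity* of relay $i$.

**Assumption 1 (Isometric start).** Every relay $i$ has $\theta_i^0=0$ and an orthogonal projector $\Pi_i$ such that $(P_{ij}^0)^TP_{ij}^0=\Pi_i$ and $\|P_{ji}^0\|\le1$ for all $j\in\mathcal N_i$.

This covers the constant sheaf and all sheaves with square orthogonal maps. It also covers models of different sizes whose maps select a common number of leading coordinates.

**Theorem 1.**

**(a)** *Under Assumption 1, for all losses outside $S$ and all $\lambda>0$, the flow (3) satisfies*
$$\limsup_{t\to\infty}\|\theta_i(t)\|\le\sqrt{\rho_i/\beta}\qquad(i\in S).$$

**(b)** *Start from the constant sheaf and $\theta^0=0$. Let $f_j(\theta)=\frac12\|\theta-\theta^\star\|^2$ for $j\notin S$, where $\sigma:=\beta\|\theta^\star\|^2\ge\Delta$. Then the flow converges, and*
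$$\lim_{\lambda\to\infty}\ \lim_{t\to\infty}\theta_i(t)=\sqrt{\rho_i^\sigma/\sigma}\;\theta^\star .$$
*In particular, letting $\sigma\to\infty$ shows that (a) is optimal for all relays simultaneously.*

**(c)** *Suppose that the losses outside $S$ are convex, real analytic and coercive. Then the flow converges. For fixed $\lambda,\beta$ and small $\alpha$, algorithm (2) also converges, and its limit tends to that of the flow as $\alpha\to0$.*

*Proof.* See Appendix B. ∎

Next, let $R_i=\operatorname{dist}(i,\mathcal V\setminus S)$, and let $n_i$ be the number of clients at distance less than $R_i$ from $i$.

**Theorem 2.** *On every graph, $\sum_{i\in S}\rho_i=|\partial S|$, and*

$$\frac1{|S|}\sum_{i\in S}\exp\Big(\frac{\rho_iR_i^2}{2\Delta}\Big)\le9,\qquad\rho_i\le\Delta\min\Big\{\frac1{R_i},\ \frac{2\log(9n_i)}{R_i^2}\Big\}\quad(i\in S).$$

*Proof.* See Appendix C. ∎

**Remark 1.** The decay is stable under imperfect initialization. Suppose only that all initial maps have norm at most one and that $\sum_j(P_{ij}^0)^TP_{ij}^0-\beta\theta_i^0(\theta_i^0)^T\succeq(\delta_i-\kappa)I$ at every relay, with $\kappa\ge0$. Then $\limsup_t\beta\|\theta_i(t)\|^2\le\kappa+\Delta/R_i$ (Appendix C).

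### 3.3 Special Cases

**Chains.** Take the path $0,1,\dots,N-1$, with data only at client $0$, and put $\vartheta=\pi/(2N)$. Then

$$\rho_i=\frac{\tan\vartheta\,\sin\vartheta}{\sin(i\vartheta)\sin((i+1)\vartheta)},\qquad\text{and in particular}\qquad\rho_{N-1}=\tan^2\frac{\pi}{2N}. \tag{6}$$

To verify this, set $J_i=\tan\vartheta\cot(i\vartheta)$, so that $J_1=1$ and $J_N=0$. The values (6) satisfy $\rho_i=J_i-J_{i+1}$ and

$$T(\rho_i,\rho_{i-1})=\frac{\sin((i+1)\vartheta)-\sin((i-1)\vartheta)}{\sin((i+1)\vartheta)+\sin((i-1)\vartheta)}=J_i .$$

These two identities give (5). Hence $\rho_i$ has order $R_i^{-2}$ along the whole chain.

**Trees.** Take a ball in the $\Delta$-regular tree, $\Delta\ge3$, with data at the leaves. For $x_i=(\Delta-2)/(2R_i)$,

$$\sum_jT(x_i,x_j)\ge\frac{\Delta-1}{2R_i-1}-\frac1{2R_i+1}\ge x_i .$$

The comparison principle (Lemma 4 in Appendix A) gives $\rho_i\ge(\Delta-2)/(2R_i)$. So the order $\Delta/R_i$ in Theorem 2 is attained, and its logarithm cannot be removed.

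**Connection with hyperbolic geometry.** Let $\Omega\subset\mathbb C$ be a bounded convex domain and $\varphi$ a conformal map of $\Omega$ onto the unit disk. Let $\mathcal G$ be the grid $h\mathbb Z^2$ in a fixed open square containing $\overline\Omega$, and let $S$ consist of the vertices in $\Omega$.

**Proposition 1.** *As $h\to0$, uniformly over the vertices $z$ in any compact subset of $\Omega$,*

$$\frac{\sqrt{\rho_z}}h-\frac{2|\varphi'(z)|}{1-|\varphi(z)|^2}\longrightarrow0 .$$

*Proof.* See Appendix C. ∎

The limit is the density of the Poincaré metric. For example, at the center of a disk of relays of radius $R$ in $\mathbb Z^2$, the optimal norm bound is $(2+o(1))/(R\sqrt\beta)$.

**Connection with conventional federated learning.** With fixed identity maps, $\lambda\to\infty$ enforces a common model. Remark 1 of Ben Issaid et al. (2025) suggests the same for the joint problem. Theorem 1(b) shows that this fails for the learned maps, even when all clients with data have the same loss.

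### 3.4 Screening by Clients with Data

We now let every client hold data, which need not determine its model. We analyze the discrete algorithm (2) from an arbitrary initial state.

**Assumption 2 (Smoothness and Polyak–Łojasiewicz condition).** Each $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla f_i\|^2\ge2\mu(f_i-f_i^\star)$, where $f_i^\star=\inf f_i$ and $\mu>0$.

**Assumption 3 (Nontrivial tasks).** $\nabla f_i(0)\ne0$ for every $i$.

Both hold for underdetermined least squares with a nonzero minimum-norm solution. Choose $b>0$ and $a>0$ with

$$b\ge\max_e\|B_e^0\|,\qquad a\le\frac{\min_i\|\nabla f_i(0)\|}{L+2\lambda\Delta b^2}.$$

Define the *screening length* $\xi$ and two rate constants by

$$\xi=1+\frac{3b}a\sqrt{\frac\Delta\beta},\qquad\frac1\nu=\frac2\mu+\frac1{4\lambda b^2},\qquad q=1-\frac{\alpha\nu}{10\xi^2}.$$

Finally, set

$$\varepsilon_j=f_j(\theta_j^0)-f_j^\star+\frac\lambda4\sum_{l\in\mathcal N_j}\|r_{jl}^0\|^2,\qquad A_i=\frac{20\xi}{\sqrt\nu}\Big(\sum_je^{-\operatorname{dist}(i,j)/(5\xi)}\varepsilon_j\Big)^{1/2}.$$

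**Theorem 3.** *Let Assumptions 2 and 3 hold. Suppose that $\alpha(L+\lambda\Delta b^2)\le1$ and $2\eta\lambda(\|\theta_i^0\|+A_i)^2\le1$ for all $i$. Then each $\theta_i^k$ converges to a minimizer $\theta_i^\infty$ of $f_i$, and*

$$\sum_{l\ge k}\|\theta_i^{l+1}-\theta_i^l\|\le A_i\,q^{k/2}\qquad(k\ge0). \tag{7}$$

*Proof.* See Appendix D. ∎

For fixed $\beta$, the step-size conditions hold for all small $\alpha$. Call a state *trained* if all residuals vanish and every model minimizes its loss.

**Corollary 1.** *In a trained network, replace the loss of one client $o$ by a new loss $f_o$ and resume training. Put $\varepsilon=f_o(\theta_o^0)-f_o^\star$. Under the hypotheses of Theorem 3,*

$$\sup_k\|\theta_i^k-\theta_i^0\|\le20\,\xi\sqrt{\varepsilon/\nu}\;e^{-\operatorname{dist}(i,o)/(10\xi)}.$$

*Proof.* Here $\varepsilon_o=\varepsilon$ and all other $\varepsilon_j$ vanish. ∎

The constants do not depend on the number of clients, and $\varepsilon$ need not be small.

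**Remark 2.** Influence also decays when training starts from scratch. Take two runs from the same state that differ only in $f_o$ and satisfy Theorem 3 with common $L,\mu,a,b$. By induction on (2), their iterates $\theta_i^k$ agree for $k\le\operatorname{dist}(i,o)$. By (7), their limits at $i$ differ by at most $(A_i+A_i')q^{\operatorname{dist}(i,o)/2}$, where $A_i'$ belongs to the second run.

**Proposition 2.** *In Corollary 1, fix the graph, the trained state and all parameters, with $2\eta\lambda\max_i\|\theta_i^0\|^2<1$, and let $\varepsilon\to0$. Put $v_i=\theta_i^\infty-\theta_i^0$. If $Q_i$ is an orthogonal projector with $Q_i\nabla f_i\equiv0$, then*

$$Q_i\Big(v_i+\sum_{j\in\mathcal N_i}\omega_{ij}(P_{ij}^0)^T(P_{ij}^0v_i-P_{ji}^0v_j)\Big)=O(\varepsilon),\qquad\omega_{e}=\frac{1-\eta\lambda\|z_e^0\|^2}{\beta\|z_e^0\|^2}. \tag{8}$$

*Proof.* See Appendix D. ∎

The sum in (8) is a weighted Laplacian of the initial sheaf. The additional term $v_i$ comes from learning the maps and causes the exponential decay.

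## 4 Examples

### 4.1 Example 1: a chain of relays

On the chain of Section 3.3, start from zero models and the constant sheaf, and let $f_0=\frac12\|\theta-\theta^\star\|^2$. With frozen maps, (1) is a strongly convex quadratic, and every client converges to $\theta^\star$. With learned maps, the flow satisfies

$$\|\theta_{N-1}(\infty)-\theta^\star\|\ge\|\theta^\star\|-\beta^{-1/2}\tan\frac\pi{2N}$$

for every $\lambda$. With ten clients and equal learning rates, the last model has norm below $0.16$, however large $\theta^\star$ is.

### 4.2 Example 2: a chain of clients with data

Take the constant sheaf with stalks $\mathbb R^2$ on a chain with $N\ge3$. Every client has the loss $\frac12(\theta^{(1)}-c)^2$ and starts at $(c,0)$, with $c>0$. Client $0$ then adds $\frac12(\theta^{(2)}-s)^2$ to its loss.

With frozen maps, every client converges to $(c,s)$. With learned maps and small steps, (8) gives, for the second coordinates,

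$$v_0=s,\qquad v_i+\omega\sum_{j\in\mathcal N_i}(v_i-v_j)=O(s^2)\quad(i\ge1),\qquad\omega=\frac{1-2\eta\lambda c^2}{2\beta c^2}.$$

This linear system is strictly diagonally dominant. If $m>0$ solves $2\cosh m-2=1/\omega$, then

$$\lim_{s\to0}\frac{v_i}s=\frac{\cosh(m(N-\frac12-i))}{\cosh(m(N-\frac12))}\ge e^{-mi}.$$

Here we may take $L=\mu=1$, $\Delta=b^2=2$ and $a=c/(1+8\lambda)$. Suppose that $\lambda\le1$, $\beta c^2\le1$ and $4\eta\lambda c^2\le1$. Then $m\le2c\sqrt\beta$ and $\xi\le55/(c\sqrt\beta)$, so $m\le110/\xi$. The decay length in Corollary 1 is therefore optimal up to an absolute constant.

## 5 Conclusion

We showed that learning the restriction maps limits the range of collaboration. For relays, the limit is given exactly by a discrete Liouville equation. For clients with data, influence decays exponentially. In both examples, carrying a constant fraction of the information across $R$ hops requires $\eta/\alpha=O(R^{-2}\|\theta\|^{-2})$, where $\|\theta\|$ is the size of the source model.

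All our results use exact gradients. The exact capacity concerns the small-step limit from an isometric start, while for general initial maps, such as Gaussian ones, we have (4) and Theorem 3. We do not claim that the rate in Remark 2 is optimal.

## A Supporting Lemmas

**Proof of Lemma 2.** The first identity follows from $\dot B_e=-\beta\lambda r_ez_e^T$ and $B_ez_e=r_e$. At a relay, both $\sum_jP_{ij}^TP_{ij}$ and $\beta\theta_i\theta_i^T$ have derivative $-\beta(g_i\theta_i^T+\theta_ig_i^T)$. Taking traces gives

$$\beta\big(\|\theta_i(t)\|^2-\|\theta_i^0\|^2\big)=\sum_j\big(\|P_{ij}(t)\|_F^2-\|P_{ij}^0\|_F^2\big).$$

Sum over $i\in U$. Since $\|B_e\|_F$ does not increase, an edge inside $U$ contributes at most zero, and an edge from $i\in U$ to $j\notin U$ contributes at most $\|P_{ji}^0\|_F^2$. ∎

Let $U\subseteq S$. Consider functions from $U$ and its neighbors to $[0,\infty]$ that are finite on $U$. Such a function $x$ is a *subsolution* if $x_i\le\sum_jT(x_i,x_j)$ at every $i\in U$ with $x_i>0$. A positive function $y$ is a *supersolution* if the reverse inequality holds on $U$.

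**Lemma 4 (Comparison).** *If $x$ is a subsolution, $y$ is a supersolution, and $x\le y$ at the neighbors of $U$ outside $U$, then $x\le y$ on $U$.*

*Proof.* Suppose that $c=\max_Ux_i/y_i>1$, attained at $i$. Then $x_j\le cy_j$ for all $j\in\mathcal N_i$. Since $T$ is scale invariant and increasing in its second argument,

$$x_i\le\sum_jT(x_i,x_j)\le\sum_jT(cy_i,cy_j)\le y_i,$$

a contradiction. ∎

**Proof of Lemma 3.** Uniqueness and monotonicity in $\sigma$ follow from Lemma 4. For finite $\sigma$, fix $\phi_j=\frac12\log\sigma$ outside $S$ and minimize

$$\sum_{(i,j)\in\mathcal E}\log\cosh(\phi_i-\phi_j)+\frac12\sum_{i\in S}e^{2\phi_i}.$$

This function is coercive because $\mathcal G$ is connected, and its first-order condition is (5). Since $\rho_i^\sigma\le\delta_i$ on $S$, the increasing limit as $\sigma\to\infty$ is positive and finite. It solves (5) with $\sigma=\infty$. ∎

## B Proof of Theorem 1

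We use the following theorem of Łojasiewicz (1984). Near any point $\zeta^\star$, a real analytic function satisfies $|\Psi(\zeta)-\Psi(\zeta^\star)|^{1-\tau}\le C\|\nabla\Psi(\zeta)\|$ for some $C>0$ and $\tau\in(0,1)$. Moreover, every bounded trajectory of its gradient flow converges to a stationary point.

### B.1 The upper bound

Fix a relay $i$. Given the residuals, the variables $(I-\Pi_i)\theta_i$ and $P_{ij}(I-\Pi_i)$ solve a homogeneous linear differential system with zero initial data. They therefore vanish for all $t$. By Lemma 2, $\sum_jP_{ij}^TP_{ij}=\delta_i\Pi_i+\beta\theta_i\theta_i^T$. Hence, with $x_i=\beta\|\theta_i\|^2$,

$$\sum_{j\in\mathcal N_i}\|P_{ij}\theta_i\|^2=(\delta_i+x_i)\|\theta_i\|^2. \tag{9}$$

On edges meeting $S$, Lemma 2 also gives $B_eB_e^T\preceq2I$ and $r_e\in L^2(0,\infty)$. By (9), $x_i\le\delta_i$. So the relay models and the maps on these edges are bounded.

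On an edge inside $S$, (3) now shows that $\dot r_e\in L^2(0,\infty)$. Thus $\|r_e\|^2$ is integrable and has an integrable derivative, which forces $r_e\to0$.

Take any limit point of these bounded variables as $t\to\infty$, and set $x_j=\infty$ outside $S$. We claim that, at this point,

$$\|P_{ij}\theta_i\|^2\le\big(1+T(x_i,x_j)\big)\|\theta_i\|^2\qquad(i\in S,\ x_i>0,\ j\in\mathcal N_i). \tag{10}$$

For $j\notin S$, this follows from $\|P_{ij}\|^2\le2$. For $j\in S$, put $y=P_{ij}\theta_i=P_{ji}\theta_j$. The claim is trivial if $y=0$. Otherwise, with $n=y/\|y\|$, the Cauchy–Schwarz inequality gives

$$\frac{\|y\|^2}{\|\theta_i\|^2}+\frac{\|y\|^2}{\|\theta_j\|^2}\le\|P_{ij}^Tn\|^2+\|P_{ji}^Tn\|^2\le2 .$$

This is (10), because $1+T(x_i,x_j)=2x_j/(x_i+x_j)$.

By (9) and (10), $x$ is a subsolution on $S$. Lemma 4 gives $x\le\rho$, which proves (a). ∎

### B.2 Attainment

Put $s=\|\theta^\star\|$ and $n=\theta^\star/s$. By uniqueness, the flow has the form $\theta_i=u_in$ and $P_{ij}=I+(p_{ij}-1)nn^T$, where $u(0)=0$, $p(0)=1$ and

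$$\dot u_i=\mathbf 1_{i\notin S}(s-u_i)-\lambda\sum_jp_{ij}r_{ij},\qquad\dot p_{ij}=-\beta\lambda r_{ij}u_i,\qquad r_{ij}=p_{ij}u_i-p_{ji}u_j .$$

The nonnegative orthant is invariant, since each derivative is nonnegative on the face where its variable vanishes. Define

$$D_e=2-p_{ij}^2-p_{ji}^2=2\beta\lambda\int_0^tr_e^2,\qquad D=\sum_eD_e,\qquad F=\Psi|_{t=0}-\Psi,\qquad M=\max_iu_i .$$

The main task is to prove that $D(\infty)\to0$ as $\lambda\to\infty$.

We have $p_{ij}^2\le2$. Relays satisfy $\beta u_i^2\le\Delta\le\beta s^2$, and $\Psi\le Ns^2/2$. Hence $M\le\bar M:=(1+\sqrt N)s$. The flow is bounded and therefore converges. Fix $\gamma>0$, independent of $\lambda$, such that

$$4^N\gamma<1,\qquad\beta N(4^N\gamma\bar M)^2\le\tfrac14 .$$

Fix also $K\ge16N^3/\gamma^2$, and put $t_0=K/\lambda$.

**Step 1: the initial phase.** In the time variable $\lambda t$, the functions $v=\lambda u$ and $p$ satisfy

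$$v_i'=\mathbf 1_{i\notin S}\Big(s-\frac{v_i}\lambda\Big)-\sum_jp_{ij}(p_{ij}v_i-p_{ji}v_j),\qquad p_{ij}'=-\frac\beta{\lambda^2}(p_{ij}v_i-p_{ji}v_j)v_i .$$

As $\lambda\to\infty$, they converge in $C^1[0,K]$ to $p\equiv1$ and the solution of $v_i'=s\mathbf 1_{i\notin S}-\sum_j(v_i-v_j)$. This solution has $\sum_iv_i'\ge s$, so $\|v'\|^2\ge s^2/N$. Since $\dot F\ge\|\dot u\|^2$, we obtain

$$D(t_0)\to0,\qquad F(t_0)\ge\frac{Ks^2}{2N\lambda}\quad\text{for large }\lambda .$$

At all times,

$$F+\frac\lambda2\sum_er_e^2=\sum_{j\notin S}\Big(su_j-\frac{u_j^2}2\Big)\le NsM. \tag{11}$$

For $t\ge t_0$, it follows that $M\ge Ks/(2N^2\lambda)>0$, and then that $r_e^2\le2NsM/\lambda\le4N^3M^2/K\le\gamma^2M^2$.

**Step 2: all models have comparable size.** We show that $\min_iu_i\ge\gamma M$ whenever $t\ge t_0$ and $D\le\frac14$.

Let $I_i=\beta u_i^2-\sum_j(p_{ij}^2-1)$. Then $I_i(0)=0$ and $\dot I_i=2\beta u_i(s-u_i)\mathbf 1_{i\notin S}$. If $I_i<0$, then $\beta u_i^2<\Delta\le\beta s^2$, so $\dot I_i\ge0$. Hence $I_i\ge0$ at all times. Summing over a nonempty proper set $U\subset\mathcal V$ gives

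$$\sum_{i\in U}\ \sum_{j\in\mathcal N_i\setminus U}(1-p_{ji}^2)\le\beta\sum_{i\in U}u_i^2+D. \tag{12}$$

Suppose that $u_i\le4^{|U|-1}\gamma M$ on $U$. Then the right side of (12) is at most $\frac12$, so some edge from $i\in U$ to $j\notin U$ has $p_{ji}^2\ge\frac12$. For this edge,

$$u_j\le\sqrt2\,(p_{ij}u_i+|r_{ij}|)\le2u_i+\sqrt2\gamma M\le4^{|U|}\gamma M,$$

so $j$ can be added to $U$. If some $u_i<\gamma M$, we can thus grow $U$ from $\{i\}$ to $\mathcal V$. This gives $M\le4^{N-1}\gamma M<M$, a contradiction.

**Step 3: the dissipation vanishes.** While $t\ge t_0$ and $D\le\frac14$, Step 2 and (11) give

$$\dot F\ge\beta\lambda^2\sum_{e=(i,j)}r_e^2(u_i^2+u_j^2)\ge\lambda\gamma^2M^2\dot D\ge\frac{\lambda\gamma^2F^2}{N^2s^2}\dot D .$$

Dividing by $F^2$ and integrating,

$$D(t)-D(t_0)\le\frac{N^2s^2}{\lambda\gamma^2F(t_0)}\le\frac{2N^3}{\gamma^2K}\le\frac18 .$$

For large $\lambda$, the value $D=\frac14$ is therefore never reached. Since $K$ can be arbitrarily large, $D(\infty)\to0$.

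**Step 4: the limit.** At $t=\infty$, Lemma 1 gives $u_j=s$ outside $S$ and $p_{ij}u_i=p_{ji}u_j$ on every edge. By Step 2, $x_i=\beta u_i^2$ lies in $[\gamma^2\sigma,\Delta]$ for $i\in S$. Hence

$$p_{ij}^2=(1-D_e/2)\big(1+T(x_i,x_j)\big).$$

For a relay, $I_i=0$, that is, $x_i=\sum_j(p_{ij}^2-1)$. So every limit point of $x$ as $\lambda\to\infty$ is a positive solution of (5). Lemma 3 identifies it as $\rho^\sigma$, which proves (b). ∎

### B.3 Small step sizes

We follow the trapping argument of Absil et al. (2005). The flow is bounded by coercivity and Lemma 2, so it converges to a stationary point $\zeta^\star$. By Lemma 1 and convexity, $\zeta^\star$ minimizes $\Psi$. Normalize $\Psi(\zeta^\star)=0$.

In the variables $\zeta=(\theta,P/\sqrt\beta)$, one round of (2) is

$$\zeta^+=\zeta-\alpha\nabla\Psi(\zeta)+O(\alpha^2\|\nabla\Psi(\zeta)\|),$$

uniformly on bounded sets. For small $\alpha$, this gives $\Psi(\zeta)-\Psi(\zeta^+)\ge\frac12\|\nabla\Psi(\zeta)\|\,\|\zeta^+-\zeta\|$. In a ball around $\zeta^\star$, the Łojasiewicz inequality and concavity then yield

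$$\|\zeta^+-\zeta\|\le\frac{2C}\tau\big(\Psi(\zeta)^\tau-\Psi(\zeta^+)^\tau\big).$$

This bound telescopes and does not depend on $\alpha$. So for every small $\epsilon>0$, there is a neighborhood of $\zeta^\star$ from which the iterates converge without leaving the $\epsilon$-ball. The flow enters this neighborhood in finite time. For small $\alpha$ the iterates do too, because they approximate the flow on finite intervals. This proves (c). ∎

## C Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** Summing (5) over $S$ cancels the interior edges and gives $\sum_S\rho_i=|\partial S|$.

For $y_i=\Delta/R_i$ and $i\in S$, we have $T(y_i,y_j)=(R_i-R_j)/(R_i+R_j)\le1/R_i$. So $y$ is a supersolution, and $\rho_i\le\Delta/R_i$.

For the other bounds, let $\psi:\mathcal V\to\mathbb Z_{\ge0}$ vanish outside $S$ and change by at most one across each edge. Let $n$ be the size of its support. For an integer $p\ge1$, put

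$$m_p=\sum_{i\in S}(\rho_i\psi_i^2)^p,\qquad\chi_i=\rho_i^p\psi_i^{2p+2}\ \ (i\in S),\qquad\chi_j=0\ \ (j\notin S).$$

Label each edge meeting $S$ so that $\rho_i\le\rho_j$, and write $T_e=T(\rho_i,\rho_j)\in[0,1]$. Multiplying (5) by $\chi_i$ and summing gives $m_{p+1}=\sum_eT_e(\chi_i-\chi_j)$. We claim that

$$T_e(\chi_i-\chi_j)\le\frac{(p+1)^2}p(\rho_i\psi_i^2)^p. \tag{13}$$

This is immediate if $\psi_i\le1$. If $\psi_i\ge2$, then $j\in S$ and $\frac12\log(\rho_j/\rho_i)\ge T_e$. Hence

$$(\chi_j/\chi_i)^{1/(2p+2)}\ge\Big(1+\frac{pT_e}{p+1}\Big)\Big(1-\frac1{\psi_i}\Big).$$

Bernoulli's inequality gives $1-\chi_j/\chi_i\le(2p+2)/\psi_i-pT_e$. Multiplying by $T_e\chi_i$ and maximizing the quadratic in $T_e$ proves (13).

Each vertex lies on at most $\Delta$ edges, so $m_{p+1}\le\Delta(p+1)^2m_p/p$. From $m_1^2\le nm_2\le4\Delta nm_1$ we get $m_1\le4\Delta n$. By induction, $m_p\le4n\Delta^p\,p\cdot p!$. Therefore

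$$\sum_{i:\,\psi_i>0}\exp\Big(\frac{\rho_i\psi_i^2}{2\Delta}\Big)\le n+4n\sum_{p\ge1}p\,2^{-p}=9n .$$

The choice $\psi_j=R_j$ gives the averaged bound. The choice $\psi_j=\max\{R_i-\operatorname{dist}(i,j),0\}$ gives the logarithmic bound at $i$. ∎

**Proof of Remark 1.** The left side of (9) is now at least $(\delta_i-\kappa+x_i)\|\theta_i\|^2$. The rest of Section B.1 gives $x_i\le\kappa+\sum_jT(x_i,x_j)$ at every limit point, whenever $x_i>0$. The proof of Lemma 4 is unchanged by the added constant. Finally, $y_i=\kappa+\Delta/R_i$ still satisfies $T(y_i,y_j)\le1/R_i$, so it is a supersolution of the modified equation. ∎

**Proof of Proposition 1.** The Poincaré density $\Lambda=2|\varphi'|/(1-|\varphi|^2)$ satisfies $(\partial_1^2+\partial_2^2)\log\Lambda=\Lambda^2$. For any smooth positive solution $\Lambda$ of this equation and $y=ch^2\Lambda^2$ with $c>0$, Taylor's formula gives

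$$\sum_{z'\in\mathcal N_z}T(y_z,y_{z'})=\sum_{z'\in\mathcal N_z}\tanh\log\frac{\Lambda(z')}{\Lambda(z)}=h^2\Lambda(z)^2+O\big(h^3(C_1^3+C_3)\big). \tag{14}$$

Here $C_l$ bounds the $l$-th derivatives of $\log\Lambda$ within distance $h$ of $z$. Fix $\epsilon\in(0,1)$.

*Lower bound.* Translate so that $0\in\Omega$. For $t>1$, the density $\Lambda^{(t)}(z)=\Lambda(z/t)/t$ of $t\Omega$ is smooth near $\overline\Omega$. By (14), $(1-\epsilon)h^2(\Lambda^{(t)})^2$ is a subsolution on $S$ for small $h$. By Lemma 4, it is at most $\rho$.

*Upper bound.* For $r<1$, put $w=r^2-|\varphi|^2$ and $\Lambda_r=2r|\varphi'|/w$, the density of $\{|\varphi|<r\}$. Let $U$ be the set of vertices with $w>\sqrt h$. On $U$ we have $C_1^3+C_3=O(w^{-3})$, so the error in (14) is $O(\sqrt h)\,h^2\Lambda_r^2$. Thus $y=(1+\epsilon)h^2\Lambda_r^2$ is a supersolution on $U$ for small $h$.

At a neighbor of $U$ outside $U$, we have $0<w\le\sqrt h$, so $y$ is at least a positive constant times $h$. Such a vertex lies in a fixed compact subset of $\Omega$, where Theorem 2 gives $\rho=O(h^2\log(1/h))$. Lemma 4 therefore yields $\rho\le y$ on $U$ for small $h$.

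Letting $h\to0$, and then $\epsilon\to0$, $t\downarrow1$ and $r\uparrow1$, completes the proof. ∎

## D Proofs of Theorem 3 and Proposition 2

**Proof of Theorem 3.** Fix a client $i_0$ and define the weights

$$w_i=e^{-\operatorname{dist}(i_0,i)/(5\xi)},\qquad w_e=\min\{w_i,w_j\}\quad\text{for }e=(i,j).$$

Then $0\le w_i-w_e\le w_i/(5\xi)$ and $w_i+w_j\le\frac94w_e$. At any state, put $t_e=\eta\lambda\|z_e\|^2$ and $h_i=\lambda b\sum_j\|r_{ij}\|$, and let

$$E=\sum_iw_i(f_i-f_i^\star)+\frac\lambda2\sum_ew_e\|r_e\|^2,\qquad H^2=\sum_iw_ih_i^2,$$

$$X^2=\sum_iw_i\|g_i\|^2,\qquad Y^2=\beta\lambda^2\sum_ew_e\|r_e\|^2\|z_e\|^2,\qquad Z^2=X^2+Y^2 .$$

Our Lyapunov function is $W=E+\alpha Y^2$. Note that $E^0\le\sum_jw_j\varepsilon_j$.

We first assume that $t_e^k\le1$ for all $e$ and $k$, and remove this assumption in Step 4. Then (2) gives $\|B_e^k\|\le b$. In particular, $\|\nabla f_i\|\le\|g_i\|+h_i$.

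**Step 1: a local error bound.** Call an edge *short* if $\|z_e\|<a$, and *long* otherwise. Split $h_i=h_i^{\rm s}+h_i^{\rm l}$ accordingly. We have $h_i^{\rm s}\le\lambda\Delta b^2a$. If $i$ has a short edge, then $\|\theta_i\|<a$, and the choice of $a$ gives

$$2h_i^{\rm s}\le2\lambda\Delta b^2a\le\|\nabla f_i(\theta_i)\|\le\|g_i\|+h_i^{\rm s}+h_i^{\rm l}.$$

In all cases, therefore,

$$h_i\le\|g_i\|+2h_i^{\rm l}\le\|g_i\|+\frac{2\lambda b}a\sum_{e\ni i}\|r_e\|\|z_e\| .$$

The Cauchy–Schwarz and triangle inequalities give $H\le X+(\xi-1)Y\le\xi Z$. By Assumption 2,

$$E\le\frac{(X+H)^2}{2\mu}+\frac{H^2}{4\lambda b^2}\le\frac{\xi^2Z^2}\nu .$$

Since $\alpha Y^2=\lambda\sum_ew_et_e\|r_e\|^2\le2E$, we conclude that

$$W\le3E\le3\xi^2Z^2/\nu. \tag{15}$$

**Step 2: the model update.** We have

$$\nabla_{\theta_i}E=w_ig_i-\lambda\sum_{j\in\mathcal N_i}(w_i-w_{(i,j)})P_{ij}^Tr_{ij},$$

so $\langle\nabla_\theta E,g\rangle\ge X^2-XH/(5\xi)\ge X^2-Z^2/5$. The second-order remainder of $E$ along $-\alpha g$ is at most $\frac12\alpha^2(L+\lambda\Delta b^2)X^2\le\frac12\alpha X^2$. Writing $\tilde E^{k+1}=E(\theta^{k+1},P^k)$, we obtain

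$$0\le\tilde E^{k+1}\le E^k-\frac\alpha2X_k^2+\frac\alpha5Z_k^2\le W^k-\frac{3\alpha}{10}Z_k^2. \tag{16}$$

**Step 3: the map update.** By (2), $r_e^{k+1}=(1-t_e^{k+1})B_e^kz_e^{k+1}$. An edge contributes $\frac\lambda2w_e(1+2t_e)\|r_e\|^2$ to $W$, and $(1+2t)(1-t)^2\le1$ on $[0,1]$. Hence $W^{k+1}\le\tilde E^{k+1}$. Together with (15) and (16), this gives

$$W^{k+1}\le qW^k,\qquad\alpha Z_k\le\frac{20\xi}{\sqrt{3\nu}}\Big(\sqrt{W^k}-\sqrt{\tilde E^{k+1}}\Big). \tag{17}$$

Since $w_{i_0}=1$, we have $\|\theta_{i_0}^{k+1}-\theta_{i_0}^k\|\le\alpha Z_k$. Summing (17), and using $W^{l+1}\le\tilde E^{l+1}$ and $W^k\le3q^kE^0$, proves (7). Since $E^k\to0$, the limits minimize the losses.

**Step 4: removing the assumption.** We prove by induction on $k$ that $\|\theta_i^k-\theta_i^0\|\le A_i$ for all $i$. Suppose that this holds through round $k$. The condition on $\eta$ then gives $t_e^l\le1$ for $l\le k$.

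Consequently (15), (16) and the second inequality in (17) hold through round $k$, and $W^{l+1}\le\tilde E^{l+1}$ holds for $l<k$. Summing gives $\sum_{l\le k}\alpha Z_l\le A_{i_0}$. As $i_0$ was arbitrary, the claim holds at round $k+1$. ∎

**Proof of Proposition 2.** By (7) and (17), the total movement of each model and each sum $\sum_k\|r_e^k\|$ are $O(\sqrt\varepsilon)$. For small $\varepsilon$, the numbers $1-t_e^k$ stay bounded away from zero, and

$$B_e^{k+1}-B_e^k=-\frac{\eta\lambda}{1-t_e^{k+1}}\,r_e^{k+1}(z_e^{k+1})^T .$$

So the maps converge, and they also move by $O(\sqrt\varepsilon)$. Put $\Sigma_{ij}=\lambda\sum_kr_{ij}^k$. Summing the two updates and using $r^0=0$ gives, for $e=(i,j)$,

$$Q_iv_i=-\alpha Q_i\sum_j(P_{ij}^0)^T\Sigma_{ij}+O(\varepsilon),\qquad B_e^\infty-B_e^0=-\frac\eta{1-t_e^0}\Sigma_{ij}(z_e^0)^T+O(\varepsilon).$$

Expanding $B_e^\infty z_e^\infty=B_e^0z_e^0=0$ yields

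$$P_{ij}^0v_i-P_{ji}^0v_j=\frac{\eta\|z_e^0\|^2}{1-t_e^0}\Sigma_{ij}+O(\varepsilon).$$

At least one endpoint of $e$ starts at a minimizer of its loss, so $z_e^0\ne0$ by Assumption 3. Solving for $\Sigma_{ij}$ and substituting gives (8). ∎
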